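\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Unions of Paracontractions Are Conjugate to Unions of Nonexpansive Maps in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A. J. Zaslavski (2023) studied algorithms based on finitely many continuous paracontractions which act on a metric space with compact balls and have a common fixed point. He proved that the iterates converge and that the number of long steps is uniformly bounded. His maps are not assumed to be nonexpansive, and his space has no linear structure. We show that, nevertheless, a single embedding of the space into Hilbert space makes all the maps nonexpansive. We also obtain a converse: the uniform bound on long steps, together with stability of the fixed points, characterizes paracontractions up to a change of metric. In general the maps cannot be made averaged, and the Hilbert space cannot be finite-dimensional. The embedding theorem extends to Krasnosel'ski-Mann iterations.
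\end{abstract}

\section{Introduction}

Many iterative methods apply, at each step, one map chosen from a finite family. Elsner, Koltracht and Neumann \cite{ekn} proved convergence of such methods for continuous paracontractions of a finite-dimensional space which have a common fixed point. Tam \cite{tam}, extending work of Bauschke and Noll \cite{bn}, let the available maps depend on the current point and proved local convergence. Dao and Tam \cite{dt} developed the corresponding theory for averaged maps. Zaslavski \cite{z} considered an arbitrary metric space with compact balls. Assuming a common fixed point, he proved global convergence and bounded the number of steps longer than $\epsilon$, uniformly over all trajectories starting in a bounded set.

The title of \cite{z} refers to nonexpansive maps, but its hypotheses only control distances to fixed points. The maps need not even be Lipschitz. On the other hand, the conclusions of \cite{z} are unaffected by an equivalent change of metric which keeps the balls compact. This suggests a question. \emph{Which systems does this framework really describe, and are they nonexpansive in a suitable metric?}

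We show that they are, and that the metric can always be taken from Hilbert space. We also characterize these systems by two properties of their trajectories, one of which is the uniform bound of \cite{z}.

Two groups of earlier results are close to ours. For \emph{linear} maps, Beyn and Elsner \cite{be} and Vladimirov, Elsner and Beyn \cite{veb} connected convergence of products with paracontractivity. By \cite{veb}, all left infinite products of a finite set of matrices converge if and only if the matrices are paracontracting in some norm, and then trajectories have finite length. For \emph{contracting} nonlinear systems, in which each map has one attracting fixed point, changes of metric were constructed by Meyers \cite{mey} and Jano\v{s} \cite{jan} for one map, and by Banakh et al.\ \cite{bknns} for finite families. Edelstein \cite{ed} represented one such map of a compact space by a linear operator in Hilbert space. Banakh, Nowak and Strobin \cite{bns} embedded finite families of contractions in Hilbert space under additional assumptions on the metric, such as ultrametricity.

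Here the maps are nonlinear and do not commute, and their fixed point sets may be large and different from each other. As far as we know, neither the embedding nor the existence of any metric making all the maps nonexpansive was known in this setting. Two features of the linear theory are lost. Convergence of all trajectories no longer suffices, even with stability (Example 9.1), and finite length may be incompatible with paracontractivity (Theorem 2.3). Moreover, the embedding theorem is false for general nonexpansive maps (Example 9.3).

\section{Nonexpansiveness after a change of metric}

Let $(C,\rho)$ be a metric space, fix $\theta\in C$, and write $B(x,r)=\{y\in C:\rho(x,y)\le r\}$. Throughout the paper we assume:

(A1) The ball $B(\theta,M)$ is compact for every $M>0$.

A metric on $C$ is \emph{admissible} if it induces the same topology as $\rho$ and its closed balls are compact. By (A1), a continuous metric $d$ is admissible if $d(\theta,x)\to\infty$ as $\rho(\theta,x)\to\infty$.

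Let $T_1,\dots,T_m:C\to C$ be continuous maps with a common fixed point. They are \emph{paracontractions} in a metric $d$ if the following holds:

(A2) $d(z,T_ix)<d(z,x)$ for all $i$, all $z\in\Fix(T_i)$ and all $x\notin\Fix(T_i)$.

A \emph{trajectory} is a finite or infinite sequence with $x_{t+1}\in\{T_1x_t,\dots,T_mx_t\}$ for each $t$. The algorithms of \cite{tam,z} restrict the index to a set $\phi(x_t)$. Their iterates are therefore trajectories, and the permitted choice $\phi\equiv\{1,\dots,m\}$ gives all trajectories. Consider the following properties.

(P1) For all $M,\epsilon>0$ there is $Q\ge1$ such that every trajectory with $x_0\in B(\theta,M)$ stays in $B(\theta,Q)$ and satisfies $\rho(x_t,x_{t+1})>\epsilon$ for at most $Q$ indices $t$.

(P2) For all $z\in C$ and $\epsilon>0$ there is $\delta>0$ such that every trajectory which starts in $B(z,\delta)$ and uses only maps fixing $z$ stays in $B(z,\epsilon)$.

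Property (P1) is the conclusion of \cite[Theorem 2.1]{z}, without the explicit radius. Property (P2) is Lyapunov stability. Our main result is proved in Section 4.

\begin{theorem}
The following assertions are equivalent.

(i) Assumption (A2) holds in some admissible metric.

(ii) Properties (P1) and (P2) hold.

(iii) There is a map $\Phi:C\to\ell^2$ such that $\|\Phi x-\Phi y\|$ is an admissible metric and
\[
\|\Phi(T_ix)-\Phi(T_iy)\|<\|\Phi x-\Phi y\| \tag{1}
\]
for all $i$ and all distinct $x,y\in C$ which are not both fixed by $T_i$.
\end{theorem}

Thus $T_i$ strictly shortens every distance except those between its own fixed points. By Kirszbraun's theorem \cite{bl}, a nonexpansive map from a subset of $\ell^2$ into $\ell^2$ has a nonexpansive extension to all of $\ell^2$. Hence there are nonexpansive maps $N_i:\ell^2\to\ell^2$ with $N_i\circ\Phi=\Phi\circ T_i$. Every algorithm covered by \cite{z} is therefore conjugate to a union of nonexpansive maps of $\ell^2$, restricted to the closed invariant set $\Phi(C)$. We do not claim that this set is convex.

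The next result, proved in Section 5, gives consequences which do not involve $\Phi$. Its assertion (b) implies both the convergence of trajectories and the bound on long steps.

\begin{theorem}
Assume that (A2) holds in the metric $\rho$, and let $M,\epsilon>0$.

(a) There is $\delta>0$ such that any two trajectories $\{x_t\}$, $\{y_t\}$ which start in $B(\theta,M)$, use the same sequence of maps and have $\rho(x_0,y_0)\le\delta$ satisfy $\rho(x_t,y_t)\le\epsilon$ for all $t$.

(b) There is $Q$ with the following property. If a trajectory starts in $B(\theta,M)$, if $s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n$, and if $\rho(x_{s_j},x_{t_j})>\epsilon$ for all $j$, then $n\le Q$.

(c) There is an admissible metric in which every trajectory has finite length.
\end{theorem}

The following result, proved in Section 6, shows that the metrics of Theorem 2.1 and Theorem 2.2(c) cannot be combined.

\begin{theorem}
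Let $\gamma:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\gamma(t)>0$ for $t>0$, and let $C=[0,1]\times[-1,1]$. There are two maps $T_1,T_2:C\to C$ which have a common fixed point, are nonexpansive and satisfy (A2) in the Euclidean metric, and have the following property. If $d$ is any admissible metric such that
\[
d(z,T_ix)\le d(z,x)\qquad(x\in C,\ z\in\Fix(T_i),\ i=1,2), \tag{2}
\]
then $\sum_{t=0}^\infty\gamma\bigl(d(T_1^tx,T_1^{t+1}x)\bigr)=\infty$ for all $x$ in a residual subset of $C$.
\end{theorem}

An averaged map of a Hilbert space which has a fixed point has square summable steps. Taking $\gamma(t)=t^2$, we see that the maps $N_i$ cannot in general be averaged.

\section{Auxiliary results}

In order to cover relaxed iterations as well, in Sections 3 and 4 we allow a parameter. Let $m\ge0$, let $\Lambda$ be a nonempty compact metric space, and let
\[
\T=\{T_{i,\lambda}:\ 1\le i\le m,\ \lambda\in\Lambda\}
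\]
be a family of self-maps of $C$. We assume that $T_{i,\lambda}x$ is jointly continuous in $(\lambda,x)$ and that $F_i=\Fix(T_{i,\lambda})$ does not depend on $\lambda$. Put $F=\bigcap_iF_i$. Trajectories, (A2), (P1) and (P2) now refer to $\T$. Section 2 is the case in which $\Lambda$ is one point. Let $G$ be the set of all finite compositions of members of $\T$, including the identity.

The first lemma repeats the argument of \cite[Lemma 3.1 and Theorem 2.1]{z}.

\begin{lemma}
If $F\ne\emptyset$ and (A2) holds in an admissible metric $d$, then (P1) and (P2) hold.
\end{lemma}

\begin{proof}
Fix $z\in F$ and choose $R$ such that $Y=\{x:d(z,x)\le R\}$ contains $B(\theta,M)$. The set $Y$ is compact and invariant. On the compact set of triples $(i,\lambda,x)$ with $x\in Y$ and $\rho(x,T_{i,\lambda}x)\ge\epsilon$, the continuous function $d(z,x)-d(z,T_{i,\lambda}x)$ is positive, so it is at least some $\delta>0$. Hence a trajectory in $Y$ has at most $R/\delta$ steps longer than $\epsilon$. This gives (P1). The $d$-balls about any point are invariant under the maps fixing that point, which gives (P2). \qed
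\end{proof}

\emph{In the rest of this section we assume only (P1) and (P2).} Set
\[
\rho_*(x,y)=\sup_{g\in G}\rho(gx,gy).
\]
By (P1) this is finite. It is a metric, $\rho\le\rho_*$, and every $S\in\T$ is nonexpansive for it. The next proof cuts a composition at the first map which moves a given point. This is a familiar device in the study of unrestricted products; see, for example, \cite{lin}.

\begin{lemma}
The family $G$ is equicontinuous at each point. Equivalently, $\rho_*$ is continuous.
\end{lemma}

\begin{proof}
The function $o(x)=\inf_{r>0}\sup_{g\in G}\mathrm{diam}\,g(B(x,r))$ is upper semicontinuous. Suppose that $\epsilon=o(p_0)>0$ for some $p_0$. The closure $Y$ of $\{gp_0:g\in G\}$ is compact and invariant, and $D=\{x\in Y:o(x)\ge\epsilon\}$ is nonempty and compact.

Let $n_k(x)$ be the largest number of steps longer than $1/k$ in a finite trajectory starting at $x$. This function is lower semicontinuous, and by (P1) it is bounded on $Y$ by some $Q_k\ge1$. We have $n_k(Sx)\le n_k(x)$ for $S\in\T$, with strict inequality if $\rho(x,Sx)>1/k$. Thus $L=\sum_k2^{-k}n_k/Q_k$ is lower semicontinuous on $Y$, and $L(Sx)<L(x)$ whenever $Sx\ne x$. Let $p$ minimize $L$ on $D$.

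Let $G_p$ consist of the identity and the compositions of members of $\T$ which fix $p$. By (P2) there are $r_k>0$ with $g(B(p,r_k))\subset B(p,1/k)$ for all $g\in G_p$. Choose $x_k,y_k\in B(p,r_k)$ and $g_k\in G$ with
\[
\rho(g_kx_k,g_ky_k)>\epsilon-1/k. \tag{3}
\]
For $k\ge3/\epsilon$ we have $g_k\notin G_p$. Hence $g_k=g_k''\circ T_{i_k,\lambda_k}\circ g_k'$, where $g_k'\in G_p$, $p\notin F_{i_k}$ and $g_k''\in G$. Along a subsequence, $i_k=i$ and $\lambda_k\to\lambda$. Put $S=T_{i,\lambda}$, so that $Sp\ne p$. Both $T_{i,\lambda_k}g_k'x_k$ and $T_{i,\lambda_k}g_k'y_k$ tend to $Sp$, and (3) gives $o(Sp)\ge\epsilon$. Thus $Sp\in D$ and $L(Sp)<L(p)$, a contradiction. \qed
\end{proof}

A \emph{Lyapunov function} is a continuous $U:C\to[0,\infty)$ with $U(Sx)\le U(x)$ for all $S\in\T$ and $x\in C$. By Lemma 3.2,
\[
P(x)=\sup_{g\in G}\rho(\theta,gx)
\]
is a Lyapunov function. Its sublevel sets are compact, since $P(x)\ge\rho(\theta,x)$. The function $V$ in the next proof is a truncated form of the maximal length of a trajectory, a quantity used in the linear theory \cite{veb}.

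\begin{lemma}
There are Lyapunov functions $f_n:C\to[0,1]$, $n\ge1$, which separate the points of $C$, such that $\sum_nf_n$ converges locally uniformly and $\sum_n(f_n(x)-f_n(\theta))^2\to\infty$ as $\rho(\theta,x)\to\infty$.
\end{lemma}

\begin{proof}
Put $\xi_n(x,y)=\min\{1,(\rho(x,y)-1/n)^+,(n-\rho(\theta,x))^+\}$. Let $V_n(x)$ be the supremum of $\sum_t\xi_n(x_t,x_{t+1})$ over all finite trajectories starting at $x$. Apply (P1) from the first visit to $B(\theta,n)$. It shows that each such sum has at most $Q_n$ nonzero terms, where $Q_n\ge1$ depends only on $n$. Hence $V_n\le Q_n$. Comparing trajectories which use the same maps, we also get $|V_n(x)-V_n(y)|\le4Q_n\rho_*(x,y)$. Finally, $V_n(x)\ge\xi_n(x,Sx)+V_n(Sx)$ for $S\in\T$. Therefore $V=\sum_n2^{-n}V_n/Q_n$ is a bounded Lyapunov function, and $V(Sx)<V(x)$ whenever $Sx\ne x$.

Let $p\in C$. Choose $r>0$ such that $B(p,r)$ misses every $F_i$ which does not contain $p$. By compactness there is $c>0$ such that $V(x)-V(Sx)\ge c$ whenever $x\in B(p,r)$, $S\in\T$ and $Sp\ne p$. We claim that
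\[
f(x)=\min\{\rho_*(p,x),r\}+(r/c)V(x)
\]
is a Lyapunov function. If $Sp=p$, or if $x\notin B(p,r)$, then neither term increases when $x$ is replaced by $Sx$. Otherwise the first term increases by at most $r$ and the second decreases by at least $r$. This proves the claim. Every point other than $p$ is separated from $p$ by $V$ or by $f$.

The set of pairs of distinct points is Lindel\"of, so countably many bounded Lyapunov functions separate all points. Scale them so that their suprema have sum at most $1$. Then add to the list the functions $\min\{(P-n)^+,1\}$, $n=0,1,\dots$. \qed
\end{proof}

Next we construct a partition of a Lyapunov function into small pieces. The pieces are ordered so that each map moves mass only towards lower indices.

\begin{lemma}
Let $m\ge1$, let $\sigma>0$, and let $U$ be a Lyapunov function vanishing on $F$. Put $R=2(\sqrt U-\sqrt\sigma)^+$. There are continuous functions $w_j:C\to[0,\infty)$, $j\ge1$, whose supports $Y_j$ are compact and form a locally finite family, with the following properties.

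(a) Each $A_j=\sum_{l\ge j}w_l^2$ is a Lyapunov function, and $A_1=R^2$.

(b) For each $j$ there is $i(j)$ such that $T_{i(j),\lambda}(Y_j)\cap Y_j=\emptyset$ for all $\lambda\in\Lambda$.

(c) For each $j$ there is a bounded Lyapunov function $E_j$ such that
\[
|w_j(x)-w_j(Sx)|\le E_j(x)-E_j(Sx)\qquad(x\in C,\ S\in\T).
\]
\end{lemma}

\begin{proof}
For an integer $n\ge0$ the set $Z_n=\{x:U(x)\ge\sigma,\ |P(x)-n|\le1\}$ is compact and misses $F$. Hence, for some $a_n>0$, it is covered by the open sets
\[
\{x:\ \min_\lambda\rho(x,T_{i,\lambda}x)>a_n\},\qquad i=1,\dots,m.
\]
Choose a Lebesgue number $\delta_n\in(0,a_n)$ of this cover. For every $Y\subset Z_n$ of diameter at most $\delta_n$ there is then an index $i$ with $T_{i,\lambda}(Y)\cap Y=\emptyset$ for all $\lambda$.

By Lemma 3.3, compactness and scaling, there are bounded Lyapunov functions $h_{n,1},\dots,h_{n,s_n}$ such that
\[
x,y\in Z_n,\quad\max_s|h_{n,s}(x)-h_{n,s}(y)|\le2\quad\Longrightarrow\quad\rho(x,y)<\delta_n. \tag{4}
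\]
Let $M_n$ be an integer bounding these functions. Put $\chi(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\chi(t)=0$ otherwise. Define
\[
w_{n,\nu}=R\,\chi(P-n)\prod_{s=1}^{s_n}\chi(h_{n,s}-\nu_s),\qquad\nu\in\{0,\dots,M_n\}^{s_n}.
\]
Enumerate these functions as $w_1,w_2,\dots$ in the lexicographic order of $(n,\nu)$. Their supports are compact and form a locally finite family, and (4) gives (b).

For each real $t$ the numbers $\chi(t-n)^2$, $n\in\mathbb Z$, form a probability distribution whose upper tails are nondecreasing in $t$. Its quantile function $\zeta(t,\cdot)$ is therefore nondecreasing in $t$. Let $\xi_0,\xi_1,\dots$ be independent and uniformly distributed on $(0,1)$. Attach to $x$ the random index $(n,\nu)$ given by
\[
n=\zeta(P(x),\xi_0),\qquad\nu_s=\zeta(h_{n,s}(x),\xi_s).
\]
Then $w_{n,\nu}(x)^2$ equals $R(x)^2$ times the probability of the index $(n,\nu)$. When $x$ is replaced by $Sx$, either $n$ decreases, or $n$ is unchanged and no $\nu_s$ increases. So the random index does not increase in the lexicographic order. Since $R^2$ does not increase either, (a) follows.

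Let $M$ bound $U$ on $\{P\le n+1\}$. The function $w_{n,\nu}$ is unchanged if $P$ and $U$ are replaced in its definition by $\min\{P,n+1\}$ and $\min\{U,M\}$. It is thus a Lipschitz function of finitely many bounded Lyapunov functions. A multiple of their sum satisfies (c). \qed
\end{proof}

A \emph{Hilbert kernel} is a function $k(x,y)=\|\Phi x-\Phi y\|^2$, where $\Phi$ maps $C$ continuously into a real Hilbert space. The sum of a locally uniformly convergent series of Hilbert kernels is a Hilbert kernel: take the direct sum of the maps $\Phi_n-\Phi_n\theta$. We use Schoenberg's theorem \cite{sch} in the following form. If $k$ is a Hilbert kernel, then $e^{-k(x,y)}=\langle u(x),u(y)\rangle$ for some continuous map $u$ from $C$ into the unit sphere of a Hilbert space. In particular, $1-e^{-k}$ is a Hilbert kernel.

\begin{lemma}
Let $k$ be a Hilbert kernel which is positive off the diagonal. Let $Y\subset C$ be compact, and let $\Psi:Y\times Y\to(0,1]$ be continuous and equal to $1$ on the diagonal. Then there is a continuous map $u$ from $C$ into the unit sphere of a Hilbert space such that $K(x,y)=\langle u(x),u(y)\rangle$ is a positive nonincreasing function of $k(x,y)$, and $K\le\Psi$ on $Y\times Y$.
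\end{lemma}

\begin{proof}
Put $D=-\log\Psi$ and fix $M>0$ with $D<M$. For $n\ge1$ the compact set $\{D\ge2^{-n}M\}$ misses the diagonal, so $t_nk\ge1$ on it for some $t_n>0$. The function
\[
k'=4M\sum_{n\ge1}2^{-n}(1-e^{-t_nk})
\]
is a Hilbert kernel. If $2^{-n}M\le D<2^{1-n}M$, then its $n$th term is at least $2^{1-n}M$. Hence $k'\ge D$ on $Y\times Y$, and we take $K=e^{-k'}$. \qed
\end{proof}

\section{Proof of Theorem 2.1}

Clearly (iii) implies (i), and (i) implies (ii) by Lemma 3.1. The remaining implication will follow from the next proposition.

\begin{proposition}
If $\T$ satisfies (P1) and (P2), then there is a Hilbert kernel $k$, positive off the diagonal, such that $k(\theta,x)\to\infty$ as $\rho(\theta,x)\to\infty$, and
\[
k(Sx,Sy)<k(x,y)
\]
for all $S\in\T$ and all distinct $x,y$ which are not both fixed by $S$.
\end{proposition}

\begin{proof}
We use induction on $m$. With the functions of Lemma 3.3, put
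\[
k_0(x,y)=\sum_n(f_n(x)-f_n(y))^2.
\]
If $m=0$, then $k=k_0$ will do. Let $m\ge1$. Deleting the maps with a given index $i$ preserves (P1) and (P2). The induction hypothesis thus gives a Hilbert kernel $k^{(i)}$, positive off the diagonal, which is not increased by any $T_{i',\lambda}$ with $i'\ne i$.

For $S\in\T$, a kernel $k$ and a function $U$ on $C$, write
\begin{align*}
\partial_Sk(x,y)&=k(x,y)-k(Sx,Sy),\\
\Delta_SU(x,y)&=U(x)-U(Sx)+U(y)-U(Sy).
\end{align*}
Let $\Omega$ be the set of continuous functions $\omega:C\times C\to[0,1]$ which vanish on the diagonal. The main step is to produce a kernel with a prescribed decrease, up to an arbitrarily small error of the same form.

\medskip
\noindent\textbf{Claim.} \emph{Let $U$ be a Lyapunov function, $\omega\in\Omega$ and $\epsilon>0$. There are a Hilbert kernel $k$, a Lyapunov function $U'\le\epsilon$ and $\omega'\in\Omega$ such that}
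\[
k(x,y)\le4U(x)+4U(y),\qquad\partial_Sk\ge\omega\,\Delta_SU-\omega'\,\Delta_SU'\quad(S\in\T). \tag{5}
\]

\emph{Step 1. Reduction.} The function $U^-(x)=\inf_{g\in G}U(gx)$ is continuous by (P1) and Lemma 3.2, and $U^-(Sx)\ge U^-(x)$. Hence $U-U^-$ is a Lyapunov function which is at most $U$, vanishes on $F$, and satisfies $\Delta_S(U-U^-)\ge\Delta_SU$. We may therefore assume that $U$ vanishes on $F$.

Apply Lemma 3.4 with $\sigma=\epsilon/8$, and put $W=R^2\le4U$. The function
\[
t\mapsto2\bigl((\sqrt t-\sqrt\sigma)^+\bigr)^2+\min\{t,4\sigma\}-t
\]
is nondecreasing on $[0,\infty)$. Consequently,
\[
\Delta_SU\le\tfrac12\Delta_SW+\Delta_S\min\{U,\epsilon/2\}. \tag{6}
\]

\emph{Step 2. Construction of the kernel.} Choose $\eta_j\in(0,2^{-j}]$ so small that the Lyapunov function $E=\sum_j\eta_jE_j$ is at most $\epsilon/2$. Put
\begin{align*}
e_j(x,y)&=|w_j(x)-w_j(y)|+\max_{S\in\T}|w_j(Sx)-w_j(Sy)|,\\
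\omega''&=\sum_j\min\{e_j/\eta_j,\eta_j\}.
\end{align*}
Since $\Lambda$ is compact, each $e_j$ is continuous, and $\omega''\in\Omega$.

For $l=1,2,\dots$ in turn, apply Lemma 3.5 to the kernel $k^{(i(l))}$, the set $Y_l$ and the function
\[
\Psi_l(x,y)=\min\Bigl\{1-\frac{\omega(x,y)}2,\ \ \min_{j\le l}\frac{\eta_j^2}{\max\{e_j(x,y),\eta_j^2\}},\ \ \min_{j<l,\ S\in\T}K_j(Sx,Sy)\Bigr\}.
\]
The last entry is omitted for $l=1$. We obtain positive kernels $K_l(x,y)=\langle u_l(x),u_l(y)\rangle$, with $\|u_l\|=1$, such that for $x,y\in Y_l$,
\begin{gather*}
K_l(x,y)\le1-\omega(x,y)/2,\qquad K_l(x,y)e_j(x,y)\le\eta_j^2\quad(j\le l), \tag{7}\\
K_l(x,y)\le K_j(Sx,Sy)\qquad(j<l,\ S\in\T). \tag{8}
\end{gather*}
Moreover, $K_l$ is a nonincreasing function of $k^{(i(l))}$, so for all $x,y\in C$,
\[
K_l(x,y)\le K_l(T_{i,\lambda}x,T_{i,\lambda}y)\qquad(i\ne i(l),\ \lambda\in\Lambda). \tag{9}
\]
Define a Hilbert kernel by the locally finite sum
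\begin{align*}
k(x,y)&=\sum_j\|w_j(x)u_j(x)-w_j(y)u_j(y)\|^2\\
&=W(x)+W(y)-2\sum_jw_j(x)w_j(y)K_j(x,y).
\end{align*}
The first inequality in (5) holds because $K_j>0$ and $W\le4U$.

\emph{Step 3. Freezing the inner products.} Fix $x,y\in C$ and $S\in\T$, and put
\[
q_j=\max\{K_l(x,y):\ l\ge j,\ x,y\in Y_l\},
\]
where the maximum of the empty set is $0$. Then $1\ge q_1\ge q_2\ge\dots$, and $q_j=0$ for large $j$. For $a,b\in C$ let
\[
H(a,b)=W(a)+W(b)-2\sum_jq_jw_j(a)w_j(b).
\]
If $x,y\in Y_j$, then $q_j\ge K_j(x,y)$. Hence $k(x,y)\ge H(x,y)$.

We show that $q_j\le K_j(Sx,Sy)$ whenever $Sx,Sy\in Y_j$. Let $l\ge j$ and $x,y\in Y_l$. If $l>j$, use (8). If $l=j$, then both $x$ and $Sx$ lie in $Y_j$. By Lemma 3.4(b), $S=T_{i,\lambda}$ with $i\ne i(j)$, and (9) applies. It follows that $k(Sx,Sy)\le H(Sx,Sy)$. Thus
\[
\partial_Sk(x,y)\ge H(x,y)-H(Sx,Sy). \tag{10}
\]

\emph{Step 4. The estimate.} Write $H=H_1+H_2$, where
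\begin{align*}
H_1(a,b)&=\sum_j(1-q_j)\bigl(w_j(a)^2+w_j(b)^2\bigr),\\
H_2(a,b)&=\sum_jq_j\bigl(w_j(a)-w_j(b)\bigr)^2.
\end{align*}
Summation by parts gives
\[
H_1(a,b)=(1-q_1)\bigl(W(a)+W(b)\bigr)+\sum_{j\ge2}(q_{j-1}-q_j)\bigl(A_j(a)+A_j(b)\bigr).
\]
Each $A_j$ is a Lyapunov function, and $1-q_1\ge\omega(x,y)/2$ by (7). Hence
\[
H_1(x,y)-H_1(Sx,Sy)\ge\tfrac12\,\omega(x,y)\,\Delta_SW(x,y). \tag{11}
\]
Also by (7),
\[
q_je_j(x,y)\le\min\{e_j(x,y),\eta_j^2\}\le\eta_j\,\omega''(x,y).
\]
Using $|\alpha^2-\beta^2|\le(|\alpha|+|\beta|)|\alpha-\beta|$ and Lemma 3.4(c), we obtain
\begin{align*}
H_2(Sx,Sy)-H_2(x,y)&\le\sum_jq_je_j(x,y)\,\Delta_SE_j(x,y)\\
&\le\omega''(x,y)\,\Delta_SE(x,y). \tag{12}
\end{align*}
Now (6) and (10)--(12) give the second inequality in (5), with
\[
U'=\min\{U,\epsilon/2\}+E,\qquad\omega'=\max\{\omega,\omega''\}.
\]
The Claim is proved.

\medskip
\emph{Step 5. Removing the error.} Put $U=\sum_nf_n$ and
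\[
\omega_0(x,y)=\min\Bigl\{1,\ \sqrt{k_0(x,y)}+\max_{S\in\T}\sqrt{k_0(Sx,Sy)}\Bigr\}.
\]
Then $\omega_0\in\Omega$ is positive off the diagonal. It bounds both $|f_n(x)-f_n(y)|$ and $|f_n(Sx)-f_n(Sy)|$ for every $n$. Estimating each difference of squares as in (12), we get
\[
\partial_Sk_0\ge-2\omega_0\,\Delta_SU. \tag{13}
\]
Let $U_0=3U$. For $n=0,1,\dots$ apply the Claim to $U_n$, $\omega_n$ and $\epsilon=2^{-n-1}$, and call the results $k_{n+1}$, $U_{n+1}$ and $\omega_{n+1}$. By (5), $k_{n+1}\le8\cdot2^{-n}$ for $n\ge1$. So $k=\sum_{n\ge0}k_n$ is a Hilbert kernel, and $k\ge k_0$. By (5) and (13),
\[
\partial_S\sum_{n=0}^Nk_n\ge\omega_0\,\Delta_SU-\omega_N\,\Delta_SU_N\ge\omega_0\,\Delta_SU-2^{1-N}\qquad(N\ge1).
\]
Hence $\partial_Sk\ge\omega_0\,\Delta_SU$. The $f_n$ are Lyapunov functions which separate points, so $U(Sx)<U(x)$ whenever $Sx\ne x$. Thus $\omega_0\,\Delta_SU$ is positive at every pair of distinct points which are not both fixed by $S$. The other two properties of $k$ follow from $k\ge k_0$. \qed
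\end{proof}

Assume (ii), and write the kernel of Proposition 4.1 as $\|\Phi x-\Phi y\|^2$. Since $C$ is separable, we may take $\Phi$ with values in $\ell^2$. The metric $\sqrt k$ is continuous and $k(\theta,x)\to\infty$, so this metric is admissible. Inequality (1) holds, and Theorem 2.1 is proved.

\section{Proof of Theorem 2.2}

Properties (P1) and (P2) hold by Lemma 3.1. Assertion (a) follows from Lemma 3.2, because $\rho_*$ is uniformly continuous on $B(\theta,M)\times B(\theta,M)$.

With the functions of Lemma 3.3, put $U=\sum_nf_n$ and
\[
d(x,y)=\sum_n|f_n(x)-f_n(y)|.
\]
This metric is admissible, and $d(x,T_ix)=U(x)-U(T_ix)$. So the $d$-length of a trajectory is at most $U(x_0)$, which proves (c).

The trajectories starting in $B(\theta,M)$ stay in one compact set $Y$. There is $c>0$ such that $d(x,y)\ge c$ whenever $x,y\in Y$ and $\rho(x,y)\ge\epsilon$. Thus (b) holds with $Q=c^{-1}\max_YU$. Theorem 2.2 is proved.

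\section{Proof of Theorem 2.3}

Put $\gamma_0(t)=\int_0^t\min\{\gamma(v),1\}\,dv$. This function is convex and increasing, and $\gamma_0\le\min\{\gamma,1\}$ on $[0,1]$. For $|h|\le1$ let $\tau(h)=\frac12\int_0^h\gamma_0(|v|^3)\,dv$. Define
\[
T_1(u,h)=(u,\tau(h)-h),\qquad
T_2(u,h)=\begin{cases}(u,h),&h\le0,\\(ue^{-h^2/4},0),&h\ge0.\end{cases}
\]
The odd function $h-\tau(h)$ has derivative in $[1/2,1]$, and $|h-\tau(h)|<|h|$ for $h\ne0$. So $T_1$ is nonexpansive, $\Fix(T_1)=\{h=0\}$, and $T_1$ satisfies (A2).

For $h>0$ the gradient of $ue^{-h^2/4}$ has squared norm $e^{-h^2/2}(1+u^2h^2/4)\le1$. So $T_2$ is nonexpansive, and $\Fix(T_2)=\{h\le0\}$. If $h>0$ and $(z_1,z_2)\in\Fix(T_2)$, then
\[
(ue^{-h^2/4}-z_1)^2+z_2^2\le(u-z_1)^2+h^2/2+z_2^2<(u-z_1)^2+(h-z_2)^2.
\]
Thus $T_2$ also satisfies (A2).

Let $h\ne0$, and write $T_1^t(u,h)=(u,h_t)$ and $a_t=|h_t|$. The signs of $h_t$ alternate, $a_t$ decreases to $0$, and $a_{t+1}/a_t\ge1-\gamma_0(a_t^3)/2\ge1/2$. The product of these ratios tends to $0$, so $\sum_t\gamma_0(a_t^3)=\infty$. Since the terms are decreasing,
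\[
\sum_{t:\,h_t>0}\gamma_0(a_t^3)=\infty. \tag{14}
\]

Let $d$ be an admissible metric satisfying (2). Replacing it by $\min\{d,1\}$, we may assume that $d\le1$. If $x=(u,h)$ with $h>0$, then $T_1x\in\Fix(T_2)$ and $T_2x\in\Fix(T_1)$. By (2), for all $t\ge1$,
\[
d(x,T_1x)\ge d(T_2x,T_1x)\ge d(T_2x,T_1^tx).
\]
Write $u=e^{-s}$ and $p(s)=(e^{-s},0)$, where $s\ge0$. Letting $t\to\infty$, we obtain
\[
d(x,T_1x)\ge d\bigl(p(s),p(s+h^2/4)\bigr). \tag{15}
\]

The function $L(x)=\sum_t\gamma_0(d(T_1^tx,T_1^{t+1}x))$ is lower semicontinuous. It suffices to show that each closed set $\{L\le N\}$ has empty interior. Otherwise one of these sets contains a segment $\{(e^{-s},h):\alpha\le s\le\beta\}$ with $0\le\alpha<\beta$ and $h\ne0$. Put $f(s)=d(p(\alpha),p(s))$, so that $f(\alpha)=0<f(\beta)$. As $a\downarrow0$,
\[
\int_\alpha^\beta d(p(s),p(s+a))\,ds\ge\int_\alpha^\beta(f(s+a)-f(s))\,ds=a\,(f(\beta)+o(1)).
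\]
Hence, for all large $t$, the mean of $d(p(s),p(s+a_t^2/4))$ over $s\in[\alpha,\beta]$ is at least $a_t^3$. Average the inequality $L(e^{-s},h)\le N$ over $s$, and apply (15) at the points $(e^{-s},h_t)$ with $h_t>0$. By Jensen's inequality, a tail of the series (14) is at most $N$. This contradiction proves Theorem 2.3.

\section{Krasnosel'ski-Mann iterations}

Now let $C$ be a convex subset of a normed space, with $\rho(x,y)=\|x-y\|$. Assume (A1), and let $T_1,\dots,T_m$ be continuous self-maps of $C$ which have a common fixed point and satisfy (A2) in the metric $\rho$. Put
\[
T_{i,\lambda}x=(1-\lambda)x+\lambda T_ix.
\]
In \cite[Section 6]{z} the relaxation parameters are kept away from $0$. The next result, proved in Section 8, shows that one embedding serves all such parameters, and that the restriction is needed for this purpose.

\begin{theorem}
(a) For each $\kappa\in(0,1]$ there is a map $\Phi:C\to\ell^2$ such that assertion (iii) of Theorem 2.1 holds simultaneously for all the maps $T_{i,\lambda}$ with $1\le i\le m$ and $\kappa\le\lambda\le1$.

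(b) There is an example, with $m=1$ and $C=[0,1]^2$, in which no admissible metric makes all the maps $T_{1,\lambda}$, $0<\lambda\le1$, nonexpansive.
\end{theorem}

\section{Proof of Theorem 7.1}

For $\lambda\in(0,1]$ we have $\Fix(T_{i,\lambda})=\Fix(T_i)$, and $T_{i,\lambda}$ satisfies (A2) by the convexity of the norm. So (a) follows from Lemma 3.1 and Proposition 4.1 with $\Lambda=[\kappa,1]$.

For (b), take the Euclidean norm and $T_1(a,b)=(0,a\sqrt b/2)$. Then $\|T_1x\|\le\|x\|/2$, so (A2) holds. The map $(T_{1,1/n})^n$ is Euler's scheme, on the time interval $[0,1]$, for the system
\[
a'=-a,\qquad b'=a\sqrt b/2-b.
\]
The solution starting at $(1,b_0)$ with $b_0>0$ is
\[
a(t)=e^{-t},\qquad\sqrt{b(t)}=\sqrt{b_0}\,e^{-t/2}+(e^{-t/2}-e^{-t})/2.
\]
It stays in the region $b>0$, where the vector field is smooth. Hence $(T_{1,1/n})^n(1,b_0)\to(e^{-1},b(1))$. On the other hand, $(T_{1,1/n})^n(1,0)\to(e^{-1},0)$. If all the maps $T_{1,\lambda}$ were nonexpansive for an admissible metric $d$, we would have
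\[
d\bigl((1,b_0),(1,0)\bigr)\ge d\bigl((e^{-1},b(1)),(e^{-1},0)\bigr).
\]
As $b_0\to0$, the left side tends to $0$ and the right side does not. Theorem 7.1 is proved.

\section{Examples}

Property (P2) cannot be omitted from Theorem 2.1(ii). Indeed, the map $x\mapsto x^2$ of $[0,1]$ satisfies (P1), but its fixed point $1$ is unstable. The first example shows that (P1) cannot be replaced by the convergence of all trajectories, which is the conclusion of \cite[Theorem 2.2]{z}.

\medskip
\noindent\textbf{Example 9.1.} On $C=[0,1]^2$ let
\[
T_1(s,h)=(s,h/2),\qquad T_2(s,h)=(v,1-v),\quad v=\min\{1,2s+h\}.
\]
Then $\Fix(T_1)=\{h=0\}$, and $z=(1,0)$ is the only fixed point of $T_2$. Property (P2) holds, since $T_1$ is nonexpansive and $T_2$ is constant near $z$.

A trajectory which uses $T_2$ finitely often converges. After one use of $T_2$ we always have $s+h>0$, and after two uses we have $s>0$. Each further use replaces $s$ by at least $\min\{1,2s\}$. So a trajectory which uses $T_2$ infinitely often reaches $z$. Thus all trajectories converge.

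However, $T_2(0,0)=(0,1)$ and $T_1^t(0,1)\to(0,0)$. In any admissible metric, (A2) would therefore give $d(z,(0,1))<d(z,(0,0))\le d(z,(0,1))$.

\medskip
The second example shows that $\ell^2$ cannot be replaced by a finite-dimensional space, even when $C$ is an interval.

\medskip
\noindent\textbf{Example 9.2.} Let $C=[0,1]$ and $J_n=[2\cdot3^{-n-1},3^{-n}]$ for $n\ge0$. On $J_n$ let $(T_1,T_2)$ be a continuous map onto the square $J_{n+1}\times J_{n+1}$ which sends each endpoint $x$ to $(x/3,x/3)$. Elsewhere let $T_1x=T_2x=x/3$. Both maps are continuous and $0\le T_ix\le x/2$, so (A2) holds.

Suppose that both maps are nonexpansive for an admissible metric $d$. The $2^n$ compositions of length $n$ define a Lipschitz map of $(J_0,d)$ onto the product of $2^n$ copies of $(J_n,d)$. In each factor apply the distance from an endpoint of $J_n$. We obtain a Lipschitz map of $(J_0,d)$ onto a cube of dimension $2^n$. Hence $(C,d)$ has infinite Hausdorff dimension.

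\medskip
The last example shows that the Hilbert embedding does not follow from equicontinuity alone. It uses the inequality underlying Enflo's generalized roundness \cite{enf}.

\medskip
\noindent\textbf{Example 9.3.} \emph{There are two nonexpansive self-maps of a compact metric space, with a common fixed point, which are not simultaneously conjugate to nonexpansive self-maps of a subset of a Hilbert space.}

For $n\ge1$ take disjoint sets $D_n,D_n'$ with $2^n$ points each. Put distinct points of the same set at distance $2^{1-n}$, and points of different sets at distance $2^{-n}$. Embed each space $D_n\cup D_n'$ isometrically in $\ell^\infty$ so that it contains $0$. The closed convex hull $Y$ of all these spaces is compact.

The nonexpansive self-maps of $Y$ form a compact metric space. This space is therefore the image of the $2$-adic integers $\mathbb Z_2$ under a continuous map $a\mapsto g_a$. Give $Y\times\mathbb Z_2$ the metric
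\[
\|y-y'\|+|a-a'|_2+\sup_{b\in\mathbb Z_2,\ v\in Y}\|g_{a+b}v-g_{a'+b}v\|,
\]
which induces the product topology. The maps $T_1(y,a)=(y,a+1)$ and $T_2(y,a)=(g_ay,0)$ are nonexpansive. Adjoin one point, fixed by both maps, at the same large distance from all other points.

Suppose that an embedding $\Phi$ into a Hilbert space makes both maps nonexpansive, and put $k(y,y')=\|\Phi(y,0)-\Phi(y',0)\|^2$. We have $T_2T_1^n(y,0)=(g_ny,0)$, and the nonnegative integers are dense in $\mathbb Z_2$. Hence no nonexpansive self-map of $Y$ increases $k$. If $y\ne y'$ and $\|v-v'\|\le\|y-y'\|$, then the nonexpansive map
\[
x\mapsto v+\min\{1,\|x-y\|/\|y-y'\|\}\,(v'-v)
\]
sends $y,y'$ to $v,v'$. It follows that $k(y,y')=f(\|y-y'\|)$ for some function $f$.

In a Hilbert space,
\[
\sum_{D_n\times D_n}k+\sum_{D_n'\times D_n'}k\le2\sum_{D_n\times D_n'}k.
\]
This gives $f(2^{-n})\ge(1-2^{-n})f(2^{1-n})$. Therefore
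\[
f(2^{-n})\ge f(1)\prod_{j\ge1}(1-2^{-j})>0
\]
for all $n$, which contradicts the uniform continuity of $\Phi$.

\begin{thebibliography}{99}

\bibitem{bknns} Banakh, T., Kubi\'s, W., Novosad, N., Nowak, M., Strobin, F.: Contractive function systems, their attractors and metrization. Topol. Methods Nonlinear Anal. 46, 1029--1066 (2015)

\bibitem{bns} Banakh, T., Nowak, M., Strobin, F.: Embedding fractals in Banach, Hilbert or Euclidean spaces. arXiv:1806.08075

\bibitem{bn} Bauschke, H.H., Noll, D.: On the local convergence of the Douglas--Rachford algorithm. Arch. Math. 102, 589--600 (2014)

\bibitem{bl} Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, Vol. 1, Theorem 1.12. Amer. Math. Soc., Providence (2000)

\bibitem{be} Beyn, W.-J., Elsner, L.: Infinite products and paracontracting matrices. Electron. J. Linear Algebra 2, 1--8 (1997)

\bibitem{dt} Dao, M.N., Tam, M.K.: Union averaged operators with applications to proximal algorithms for min-convex functions. J. Optim. Theory Appl. 181, 61--94 (2019)

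\bibitem{ed} Edelstein, M.: On the representation of mappings of compact metrizable spaces as restrictions of linear transformations. Canad. J. Math. 22, 372--375 (1970)

\bibitem{ekn} Elsner, L., Koltracht, I., Neumann, M.: Convergence of sequential and asynchronous nonlinear paracontractions. Numer. Math. 62, 305--319 (1992)

\bibitem{enf} Enflo, P.: On a problem of Smirnov. Ark. Mat. 8, 107--109 (1969)

\bibitem{jan} Jano\v{s}, L.: A converse of Banach's contraction theorem. Proc. Amer. Math. Soc. 18, 287--289 (1967)

\bibitem{lin} Lin, P.K.: Unrestricted products of contractions in Banach spaces. arXiv:math/9210211

\bibitem{mey} Meyers, P.R.: A converse to Banach's contraction theorem. J. Res. Nat. Bur. Standards Sect. B 71B, 73--76 (1967)

\bibitem{sch} Schoenberg, I.J.: Metric spaces and positive definite functions. Trans. Amer. Math. Soc. 44, 522--536 (1938)

\bibitem{tam} Tam, M.K.: Algorithms based on unions of nonexpansive maps. Optim. Lett. 12, 1019--1027 (2018)

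\bibitem{veb} Vladimirov, A., Elsner, L., Beyn, W.-J.: Stability and paracontractivity of discrete linear inclusions. Linear Algebra Appl. 312, 125--134 (2000)

\bibitem{z} Zaslavski, A.J.: Global convergence of algorithms based on unions of nonexpansive maps. arXiv preprint (2023)

\end{thebibliography}

\end{document}
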